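\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}_\Gamma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oz}{\omega_{z,\eps}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[The topological gradient for the Stokes--Brinkman equations]
{A short proof of the topological asymptotic expansion for the
penalized Stokes--Brinkman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note deals with the effect of a small penalized obstacle on a
least-squares functional in a two-dimensional Stokes--Brinkman flow.
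We give a short proof of the expansion found by Hrizi, Malek and
Hassine. Once the penalization term is viewed as a force, the variation
of the misfit is exactly one integral over the obstacle, and its
integrand converges uniformly to the topological gradient. No rate of
convergence of the perturbed velocity is needed, and no Sobolev
embedding is used. The interior continuity of the velocity, on which
the argument rests, is proved as well.
\end{abstract}

\maketitle
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The subject of this note is the detection of an obstacle in a
Stokes--Brinkman flow from an interior measurement of the velocity.
Hrizi, Malek and Hassine \cite{HMH} proposed a one-shot algorithm for
this problem. It rests on their main result \cite[Theorem 4.3]{HMH},
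which describes how a least-squares cost $\J$ reacts to a small
obstacle $z+\eps\omega$, modeled by a penalization term with
coefficient $k$:
\begin{equation}\label{intro}
\J(\eps)-\J(0)=k|\omega|\eps^2\,\psi_0(z)\cdot\vartheta_0(z)+o(\eps^2).
\end{equation}
Here $\psi_0$ is the velocity without obstacle and $\vartheta_0$ is the
adjoint state. The product $\psi_0\cdot\vartheta_0$ is called the
topological gradient, and one looks for the obstacle where it is most
negative. For the general theory of such expansions, see
Soko{\l}owski and \.{Z}ochowski \cite{SZ} and the book \cite{NS}.

Let us recall how formulas of this type have been proved. In
\cite{HMH}, H\"older's inequality and the Sobolev embeddings give the
rate $\|\psi_\eps-\psi_0\|_{H^1}=O(\eps^{1+\tau})$, $0<\tau<1$, for the
perturbed velocity $\psi_\eps$. A Lagrangian is then expanded, and
three remainders are estimated by means of this rate and of the
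interior regularity of $\psi_0$ and $\vartheta_0$. The shortest version
of this argument that we know is due to Afraites, Hadri, Hrizi and
Rabago \cite[Section 2]{AHHR}, for a scalar equation. They need no
Lagrangian, but they again derive a rate, namely $O(\eps^{4/3})$, from a
Sobolev embedding, and combine it with interior regularity to bound
the remainders one at a time. For scalar semilinear equations, Sturm
\cite{Sturm} studies a rescaled averaged adjoint state, while Baumann,
Mazari-Fouquer and Sturm \cite{BMS} differentiate the state itself and
arrive at an equation with measure data. These last two works also
treat perturbations of the principal part, which we do not consider.

In this note, we show that interior regularity alone is enough. Some
regularity is needed in any case, to give a meaning to the point values
in \eqref{intro}. Let $S$ be the solution operator of the problem
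without obstacle, and let $f_\eps$ be the penalization term. Then the
variation of the misfit is exactly
\[
k\int_{z+\eps\omega}(\psi_0-Sf_\eps)\cdot(\vartheta_0+S^2f_\eps)\dx .
\]
The factor $\eps^2$ now comes from the area of the obstacle. It
therefore suffices to know that $f_\eps\to0$ in $L^2$, however slowly,
and this follows in one line from the positivity of $S$. The rate
estimate, the Sobolev embeddings, the Lagrangian and the separate
remainders all disappear.

The ingredients have a history. Treating a potential as a source is the
Lippmann--Schwinger device of scattering theory. Exact formulas for the
variation of a cost, written with an intermediate adjoint state, occur
in proofs of Pontryagin's principle, see Bonnans and Casas \cite{BC},
and are the basis of the averaged adjoint method \cite{DS,Sturm}.
Baumann and Sturm \cite{BS} point out that this method requires
convergence of the adjoint only on a set of size $\eps$. Our field
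$\vartheta_0+S^2f_\eps$ is the averaged adjoint associated with a
perturbation of the source, as in Baumann, Gangl and Sturm \cite{BGS}.
What we add is to use it for a source that depends on the state, and to
control that source by positivity. In this way only the fixed operator
$S$ has to be estimated.

Section \ref{setting} fixes the notation and describes the problem.
Section \ref{prelim} contains the interior regularity lemma. The
expansion is stated and proved in Section \ref{main}, and Section
\ref{conclusion} gives some closing comments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The problem setting}\label{setting}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notation}
Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz open set whose
boundary is divided into two disjoint parts $\Gamma$ and $\Sigma$.
Spaces of vector fields are denoted like their scalar counterparts, and
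\[
\X=\{v\in H^1(\Omega):\ \dv v=0\text{ in }\Omega,\ v=0\text{ on }\Gamma\}.
\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner
product and the norm of $L^2(\Omega)$. A measurable set $D$ has
Lebesgue measure $|D|$, characteristic function $\chi(D)$ and relative
perimeter
\[
\Per(D,\Omega)=\sup\Big\{\int_D\dv\varphi\dx:\
\varphi\in C^1_c(\Omega,\R^2),\ |\varphi|\le1\Big\}.
\]

\subsection{The studied problem}
We fix a viscosity $\nu>0$, an inverse permeability $\alpha>0$, a
penalization coefficient $k>0$, a boundary datum
$g\in H^{-1/2}(\Sigma)$ and a measurement $\psi^d\in L^2(\Omega)$. Set
\[
\A_0(u,v)=\int_\Omega(\nu\nabla u:\nabla v+\alpha u\cdot v)\dx,
\qquad l(v)=\int_\Sigma g\cdot v\,\mathrm{d}s,
\]
where the last integral is a duality pairing. The linear form $l$ is
continuous on $\X$ and vanishes on fields with compact support in
$\Omega$.

Let $z\in\Omega$, and let $\omega\subset\R^2$ be a bounded set of
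positive measure and finite perimeter. The obstacle is
$\oz=z+\eps\omega$, with $\eps>0$ so small that
$\overline{\oz}\subset\Omega$, and we put $\omega_{z,0}=\emptyset$. As
in \cite[(4.3)]{HMH}, the velocity $\psi_\eps\in\X$ is defined for
$\eps\ge0$ by
\begin{equation}\label{state}
\A_0(\psi_\eps,v)+k\int_{\oz}\psi_\eps\cdot v\dx=l(v)
\qquad\forall v\in\X .
\end{equation}
The cost function is
\begin{equation}\label{cost}
\J(\eps)=\|\psi_\eps-\psi^d\|^2+\rho\,\Per(\oz,\Omega),
\end{equation}
where $\rho$ is a regularization parameter. The adjoint state
$\vartheta_0\in\X$ is defined by
\begin{equation}\label{adjoint}
\A_0(v,\vartheta_0)=-2\langle\psi_0-\psi^d,v\rangle
\qquad\forall v\in\X .
\end{equation}
The bilinear forms in \eqref{state} and \eqref{adjoint} are inner
products on $\X$ equivalent to that of $H^1(\Omega)$. Both problems are
therefore uniquely solvable, by the Riesz representation theorem.

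%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary results}\label{prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For $f\in L^2(\Omega)$, let $Sf\in\X$ be the solution of
\[
\A_0(Sf,v)=\langle f,v\rangle\qquad\forall v\in\X .
\]
Thus $\vartheta_0=-2S(\psi_0-\psi^d)$. Since
$\langle f,Sh\rangle=\A_0(Sf,Sh)$, the operator $S$ is symmetric on
$L^2(\Omega)$ and
\begin{equation}\label{positive}
\langle f,Sf\rangle\ge\alpha\|Sf\|^2\ge0,
\qquad\text{whence}\qquad \|Sf\|\le\alpha^{-1}\|f\| .
\end{equation}

We also need the standard fact that a square-integrable force produces
a continuous velocity. To keep the note self-contained, we prove it by
the classical method of cutting off a fundamental solution (compare
\cite[Section 4.4]{Hormander}).

\begin{lemma}\label{regularity}
The field $\psi_0$ and the fields $Sf$, $f\in L^2(\Omega)$, are
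continuous in $\Omega$. For each compact set $K\subset\Omega$ there is
a constant $c_K$ such that
\[
\max_K|Sf|\le c_K\|f\|\qquad\forall f\in L^2(\Omega).
\]
\end{lemma}

\begin{proof}
Let $u=Sf$, or let $u=\psi_0$ and $f=0$. Put $L=\Delta-\nabla\dv$. For
every field $\varphi\in C_c^\infty(\Omega)$ we have $\dv L\varphi=0$,
so that $\A_0(u,L\varphi)=\langle f,L\varphi\rangle$ in both cases. As
$Lu=\Delta u$, this means that
\begin{equation}\label{biharmonic}
\nu\Delta^2u=L(\alpha u-f)\qquad\text{in }\mathcal{D}'(\Omega).
\end{equation}
Given $r>0$, take $\eta\in C_c^\infty(\{|x|<r\})$ equal to $1$ near the
origin, and set $E(x)=\frac1{8\pi}\eta(x)|x|^2\log|x|$. From
$\Delta(|x|^2\log|x|)=4\log|x|+4$ and $\Delta\log|x|=2\pi\delta_0$ we
get $\delta_0=R+\Delta^2E$ with $R\in C_c^\infty(\R^2)$. Extend $u$ and
$f$ by zero. On the set
$\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r\}$, equation
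\eqref{biharmonic} gives
\[
u=R*u+E*\Delta^2u=R*u+\nu^{-1}M*(\alpha u-f),
\qquad M=(\Delta E)\,\mathrm{I}-\nabla^2E .
\]
The matrix $M$ has compact support and only a logarithmic singularity,
so $M\in L^2(\R^2)$. The convolution of two $L^2$ functions is
continuous and is bounded by the product of their norms. Hence, on this
set, $u$ is continuous and $|u|\le c\,(\|u\|+\|f\|)$, with $c$
independent of $u$ and $f$. Since $r$ is arbitrary, the lemma follows
from \eqref{positive}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Topological sensitivity analysis}\label{main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We can now prove \cite[Theorem 4.3]{HMH}. In that paper
$\psi^d\in H^1(\Omega)$ and $\rho=\eps^3$, the latter choice being made
in the proof of \cite[Lemma 4.2]{HMH}. The statement below includes
this case.

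\begin{theorem}\label{theorem}
Let $\psi^d\in L^2(\Omega)$ and $\rho=o(\eps)$. Then, at every point
$z\in\Omega$, the cost function \eqref{cost} satisfies
\[
\J(\eps)-\J(0)=k|\omega|\eps^2\,\G(z)+o(\eps^2)
\qquad\text{as }\eps\to0,
\]
where the topological gradient is the continuous function
$\G=\psi_0\cdot\vartheta_0$.
\end{theorem}

\begin{proof}
Put $f_\eps=k\chi(\oz)\psi_\eps$. By \eqref{state},
$\psi_\eps=\psi_0-Sf_\eps$. Expanding the square and using the symmetry
of $S$, we find
\begin{equation}\label{identity}
\begin{aligned}
\|\psi_\eps-\psi^d\|^2-\|\psi_0-\psi^d\|^2
&=\langle Sf_\eps,\,-2(\psi_0-\psi^d)+Sf_\eps\rangle\\
&=\langle f_\eps,\,\vartheta_0+S^2f_\eps\rangle\\
&=k\int_{\oz}(\psi_0-Sf_\eps)\cdot(\vartheta_0+S^2f_\eps)\dx .
\end{aligned}
\end{equation}
By the positivity of $S$,
\begin{equation}\label{force}
\|f_\eps\|^2=k\langle f_\eps,\psi_0-Sf_\eps\rangle
\le k\langle f_\eps,\psi_0\rangle
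\le k\|f_\eps\|\,\|\psi_0\|_{L^2(\oz)} .
\end{equation}
As $|\oz|\to0$, it follows that $f_\eps\to0$ in $L^2(\Omega)$, and so
does $Sf_\eps$ by \eqref{positive}. By Lemma \ref{regularity},
$Sf_\eps$ and $S^2f_\eps$ tend to zero uniformly on a fixed closed disc
around $z$, and $\psi_0$ and $\vartheta_0$ are continuous there. The
integrand in \eqref{identity} is therefore $\G(z)+o(1)$, uniformly on
$\oz$. Since $|\oz|=\eps^2|\omega|$ and
$\Per(\oz,\Omega)=\eps\Per(\omega,\R^2)$ by scaling, we obtain
\begin{equation}\label{full}
\J(\eps)-\J(0)=k|\omega|\eps^2\big(\G(z)+o(1)\big)
+\rho\,\eps\,\Per(\omega,\R^2).
\end{equation}
The last term is $o(\eps^2)$, which proves the theorem.
\end{proof}

\begin{remark}
Formula \eqref{full} holds for any $\rho$, and $\Per(\omega,\R^2)>0$.
The condition $\rho=o(\eps)$ is thus necessary as well as sufficient.
\end{remark}

\begin{remark}
We have used the bilinear form of \cite{HMH}. If $g$ is to be the
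traction $(2\nu e(\psi)-p\,\mathrm{I})\mathbf{n}$, with $e$ the
symmetric gradient and $p$ the pressure, then $\nu\nabla u:\nabla v$
should be replaced by $2\nu\,e(u):e(v)$. The problems remain well posed
by Korn's inequality. The proofs are unchanged, because the new form is
symmetric, satisfies $\A_0(v,v)\ge\alpha\|v\|^2$, and agrees with the
old one when $v\in C_c^\infty(\Omega)$ is divergence free.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The expansion of \cite{HMH} follows from three properties of the
unperturbed operator $S$. Symmetry gives the identity \eqref{identity},
positivity gives the bound \eqref{force}, and interior regularity
allows the passage to the limit.

The shape of the obstacle plays no role in \eqref{identity} and
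\eqref{force}. If $\oz$ is replaced by any measurable subset $D$ of a
compact set $K\subset\Omega$, the force has norm at most
$k|D|^{1/2}\max_K|\psi_0|$. The misfit then varies by
$k\int_D\G\dx+O(|D|^{3/2})$, uniformly in $D\subset K$, which covers
several obstacles at once. The argument also applies in dimension
three, with $\eps^3$ in place of $\eps^2$ in the expansion. There one
takes $E=-\eta|x|/(8\pi)$ in Lemma \ref{regularity}, and
$M=O(|x|^{-1})$ is still square integrable.

Finally, Theorem \ref{theorem}, like the result of \cite{HMH}, concerns
the penalized problem \eqref{state} with $k$ fixed. It makes no claim
about the no-slip obstacle that one obtains by first letting
$k\to\infty$.

\begin{thebibliography}{99}

\bibitem{AHHR}
L.~Afraites, A.~Hadri, M.~Hrizi, and J.~F.~T. Rabago.
\newblock Statistical topological gradient and shape optimization for
robust metal--semiconductor contact reconstruction.
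\newblock arXiv:2603.04216, 2026.

\bibitem{BGS}
P.~Baumann, P.~Gangl, and K.~Sturm.
\newblock Complete topological asymptotic expansion for $L_2$ and $H^1$
tracking-type cost functionals in dimension two and three.
\newblock arXiv:2111.08418, 2021.

\bibitem{BMS}
P.~Baumann, I.~Mazari-Fouquer, and K.~Sturm.
\newblock The topological state derivative: an optimal control
perspective on topology optimisation.
\newblock arXiv:2211.09909, 2022.

\bibitem{BS}
P.~Baumann and K.~Sturm.
\newblock Adjoint based methods to compute higher order topological
derivatives with an application to elasticity.
\newblock arXiv:2107.09426, 2021.

\bibitem{BC}
J.~F. Bonnans and E.~Casas.
\newblock Un principe de Pontryagine pour le contr\^ole des syst\`emes
semilin\'eaires elliptiques.
\newblock {\em Journal of Differential Equations}, 90(2):288--303, 1991.

\bibitem{DS}
M.~C. Delfour and K.~Sturm.
\newblock Parametric semidifferentiability of minimax of Lagrangians:
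averaged adjoint approach.
\newblock {\em Journal of Convex Analysis}, 24(4):1117--1142, 2017.

\bibitem{Hormander}
L.~H\"ormander.
\newblock {\em The Analysis of Linear Partial Differential Operators I}.
\newblock Springer, second edition, 1990.

\bibitem{HMH}
M.~Hrizi, R.~Malek, and M.~Hassine.
\newblock A non-iterative reconstruction method for an inverse problem
modeled by a Stokes-Brinkmann equations.
\newblock arXiv:1905.07265, 2019.

\bibitem{NS}
A.~A. Novotny and J.~Soko{\l}owski.
\newblock {\em Topological Derivatives in Shape Optimization}.
\newblock Springer, 2013.

\bibitem{SZ}
J.~Soko{\l}owski and A.~\.{Z}ochowski.
\newblock On the topological derivative in shape optimization.
\newblock {\em SIAM Journal on Control and Optimization},
37(4):1251--1272, 1999.

\bibitem{Sturm}
K.~Sturm.
\newblock Topological sensitivities via a Lagrangian approach for
semilinear problems.
\newblock arXiv:1803.00304, 2018.

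\end{thebibliography}

\end{document}
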